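\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kcc}{\textsc{kcc-sd}}
\newcommand{\ksd}{\textsc{ksd}}

\title{Kernelized Complete Conditional Stein Discrepancies\\
Control Wasserstein Distance at Sharp, Dimension-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein discrepancies compare a sampled distribution $q$ with an unnormalized
density $p$. Singhal, Han, Lahlou and Ranganath proposed the kernelized complete
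conditional Stein discrepancy (\kcc) for high-dimensional problems. They proved
that it is positive when $q\neq p$ and $q$ has a positive density with a
square-integrable score. We prove a quantitative version that is uniform in the
dimension and needs no density for $q$. If $p$ has a Lipschitz score and satisfies
a log-Sobolev inequality, and $q$ satisfies a moment bound of any order above two,
then \kcc{} per coordinate controls the squared $2$-Wasserstein distance per
coordinate. We find the exact rate, up to constants, for the Gaussian, inverse
multiquadric and Mat\'ern kernels. The method also shows that the squared
Wasserstein distance to such a target is at most a constant times the sum of the
mean squared distances between complete conditionals. No Dobrushin condition is
needed, and the constant has the optimal order in the condition number.
\end{abstract}

\section{Introduction}

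Checking a sampler or testing a model calls for a discrepancy between a
distribution $q$ on $\R^d$ that can be sampled and a density $p$ whose normalizing
constant is unknown. When $d$ is large, three properties matter. The first two go
back to the work on kernelized Stein discrepancies (\ksd s) of \citet{chw},
\citet{liu} and \citet{gm}.
\begin{enumerate}
\item \textbf{Tractability.} The discrepancy can be estimated without integrating
  against $p$.
\item \textbf{Separation.} It vanishes only at $q=p$.
\item \textbf{Uniform separation.} It stays away from zero when $q$ stays away from
  $p$, by a margin that does not shrink as $d$ grows.
\end{enumerate}
\citet{singhal} introduced kernelized complete conditional Stein discrepancies
(\kcc s), which apply a univariate kernel to the law of each coordinate given the
others. Their main guarantee (their Theorem 3) is the second property, for $q$ with
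a positive density and a square-integrable score. They ask whether the requirement
on the score of $q$ can be relaxed. The third property is the reason for the
construction, but their evidence for it is experimental.

We prove the third property. Write $\Sd(q)$ for \kcc. For the Gaussian kernel used
by Singhal et al., our main result (Theorem~\ref{thm:main}) reads
\[
  \Sd(q)\le sd,\quad 0<s\le\tfrac12
  \qquad\Longrightarrow\qquad
  W_2^2(q,p)\le \frac{Cd}{\log(1/s)} .
\]
The constant depends on the kernel, the Lipschitz and log-Sobolev constants of $p$,
and a moment of $q$. It does not depend on $d$. The target need not be log-concave,
sparse or weakly dependent, and $q$ may be singular. We obtain corresponding rates
for inverse multiquadric and Mat\'ern kernels, and show that all three rates are
attained in every dimension.

The difficulty is that \kcc{} compares conditionals only in a weak norm, and these
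weak comparisons must be assembled into a coupling of the joint laws. We do this
with a functional that dominates $W_2^2$ and is subadditive over complete
conditionals. The same functional gives an approximate tensorization inequality for
$W_2^2$ (Theorem~\ref{thm:tensor}).

\paragraph{Related Work.}
\citet{barp} removed the density assumption on $q$ for \ksd s by treating
$q\nabla\log p-\nabla q$ as a Schwartz distribution. Theorem~\ref{thm:sep}(a)
adapts their idea. \citet{kanagawa} bound Wasserstein distances by powers of a
\ksd, with exponents that decay like $1/d$. \citet{vayer} obtain similar bounds for
maximum mean discrepancies, and use empirical measures to show that such a loss is
unavoidable. Proposition~\ref{prop:ksd} is an instance of their argument. The
separation theorems for sliced \ksd s \citep{gong} and for \ksd s of one
conditional model \citep{jks,mk} are qualitative.

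Bounds on a Wasserstein distance by distances between complete conditionals are
known under contraction conditions of Dobrushin type. See \citet{marton} and the
result of Gao and Wu in \citet[Proposition 11.2]{gl}. \citet{alz} tensorize
relative entropy for smooth strongly log-concave targets without such a condition,
and \citet{blanca} use entropy tensorization for identity testing with conditional
samples on discrete spaces. Entropy tensorization does not apply directly here,
since the conditional relative entropies can be infinite while \kcc{} is small.

Our proof uses several known ideas. Writing a smoothed score as a conditional
expectation and integrating it in time follows \citet{ov} and \citet{lnp}. Driving
two reversed heat flows by one Brownian motion comes from stochastic localization
\citep{eldan,emz}. Running the heat flow forward and backward for a short time
appears in the analysis of the proximal sampler \citep{ccsw}. For Gaussian targets,
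the martingale property of the drift has been used to bound $W_2^2$ by an
integrated squared score; see \citet{ruan} and the references there. Inequality
\eqref{eq:evi} is a form of the evolution variational inequality of \citet{ags}.

\section{Kernelized Stein Discrepancies}

Let $p>0$ be a continuously differentiable probability density on $\R^d$, with
score $b=\nabla\log p$. The Stein operator in coordinate $j$ is
$\A^jf=b_jf+\partial_jf$. Applying $\A^j$ to both arguments of a kernel on $\R^d$
and summing over $j$ gives a Stein kernel $k_0$. The squared \ksd{} is
$\iint k_0\,dq\,dq$.

We write $|\cdot|$ for the Euclidean norm and $\norm{X}_\ell=(\E|X|^\ell)^{1/\ell}$.
The distance $W_2(q,p)$ is the infimum of $\norm{X-X'}_2$ over couplings of
$X\sim q$ and $X'\sim p$. The relative Fisher information is
$I(q\mid p)=\E_q|\nabla\log q-b|^2$.

\paragraph{Targets.} Our quantitative results assume the following.
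\begin{itemize}
\item[(P)] The score $b$ is $L$-Lipschitz, and $p$ satisfies the log-Sobolev
inequality $\KL(\cdot\mid p)\le I(\cdot\mid p)/(2\alpha)$ for some $\alpha>0$.
\end{itemize}
We call $\kappa=L/\alpha$ the condition number. Assumption (P) holds whenever
$\alpha I_d\preceq-\nabla^2\log p\preceq LI_d$ \citep{bgl}. It also holds, with
constants independent of $d$, for products of a fixed finite Gaussian location
mixture and for their images under linear maps whose singular values lie in a fixed
compact subset of $(0,\infty)$.

\paragraph{Moments.} Let $X\sim q$, and let $\tilde X_j$ be a second draw from
$q(\cdot\mid X_{-j})$, conditionally independent of $X_j$. Define
\[
  M_m(q)=\frac1d\sum_{j=1}^d\E\big[\,|b_j(X)|^m+|X_j-\tilde X_j|^m\,\big].
\]
Under (P), concentration of Lipschitz functions bounds $M_m(p)$ in terms of $m$,
$L$ and $\alpha$.

Even for a Gaussian target and bounded moments, \ksd s do not separate uniformly.

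\begin{proposition}\label{prop:ksd}
Fix $m\ge2$ and let $p=N(0,I_d)$. Let $k_0$ be a positive semidefinite kernel with
$\iint k_0\,dp\,dp=0$ and $\E_pk_0(X,X)\le e^{d/4}$. If $d$ is large enough, there
is a $q$ with
\[
 M_m(q)\le3M_m(p),\qquad \iint k_0\,dq\,dq\le3e^{-d/4},\qquad W_2^2(q,p)\ge d/9 .
\]
\end{proposition}
Appendix~\ref{app:lower} gives the argument.

\section{Kernelized Complete Conditional Stein Discrepancies}

\paragraph{Definition.}
We call a univariate kernel \emph{admissible} if
$k(u,v)=\int e^{i\omega(u-v)}\lambda(\omega)\,d\omega$, where $\lambda$ is even,
$\int(1+\omega^2)\lambda(\omega)\,d\omega<\infty$, and
\[
  \lambda_*(\Omega):=\inf_{|\omega|\le\Omega}\lambda(\omega)>0
  \qquad\text{for every }\Omega>0 .
\]
The following kernels are admissible, and for each of them $\lambda$ decreases in
$|\omega|$.
\begin{itemize}
\item The Gaussian (\textsc{rbf}) kernel has
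  $\lambda(\omega)\propto e^{-\sigma^2\omega^2/2}$.
\item The inverse multiquadric (\textsc{imq}) kernel
  $(\sigma^2+(u-v)^2)^{-\beta}$, $\beta>0$, has
  $\lambda(\omega)\propto|\omega|^{\beta-1/2}K_{\beta-1/2}(\sigma|\omega|)$, where
  $K$ is the modified Bessel function. For $|\omega|\ge1$ this lies between
  multiples of $e^{-2\sigma|\omega|}$ and $e^{-\sigma|\omega|/2}$.
\item The Mat\'ern kernel of order $\nu>1$ has
  $\lambda(\omega)\propto(\sigma^{-2}+\omega^2)^{-\nu-1/2}$.
\end{itemize}
The conditional Stein kernel is
\[
 k^j_{cc}(u,v;x_{-j})
 =\big(b_j(u,x_{-j})+\partial_u\big)\big(b_j(v,x_{-j})+\partial_v\big)k(u,v).
\]
We take the closed form in Theorem 1 of \citet{singhal} as the definition of \kcc:
\begin{equation}\label{eq:def}
  \Sd(q)=\sum_{j=1}^d\E\Big[\E\big[k^j_{cc}(X_j,\tilde X_j;X_{-j})\mid X_{-j}\big]\Big].
\end{equation}
The inner expectation is nonnegative (Appendix~\ref{app:closed}). So
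$\Sd(q)\in[0,\infty]$ is defined for every probability measure $q$ with
$\E_q|b|<\infty$.

\paragraph{KCC-SDs distinguish distributions that have no score.}
We begin with the qualitative statement.

\begin{theorem}\label{thm:sep}
Let $k$ be admissible, and let $q,q_1,q_2,\dots$ be probability measures under
which $|b|$ is integrable.
\begin{enumerate}
\item[(a)] $\Sd(q)=0$ if and only if $q=p$.
\item[(b)] If (P) holds and $\Sd(q_n)\to0$, then $q_n$ converges weakly to $p$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:sep} contains the proof. Part (a) answers the question of Singhal
et al.\ for admissible kernels. Part (b) covers the \textsc{rbf} kernel in every
dimension, whereas the \ksd{} with that kernel fails to detect non-convergence to a
Gaussian when $d\ge3$ \citep[Theorem 6]{gm}. To our recollection, an early version
of \citet{singhal} announced a form of non-convergence detection. The current
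version has no such statement.

\paragraph{KCC-SDs control the Wasserstein distance.}
Both $\Sd$ and $W_2^2$ add over independent coordinates, so we compare them per
coordinate.

\begin{theorem}[Dimension-free control]\label{thm:main}
Let $p$ satisfy (P), let $k$ be admissible, let $m>2$ and $M<\infty$, and put
$\theta=(m-2)/(2m-1)$. There is a constant $C$, depending only on
$(k,L,\alpha,m,M)$, with the following property. For every $s>0$ and every
probability measure $q$ with $M_m(q)\le M$ and $\Sd(q)\le sd$,
\begin{equation}\label{eq:general}
  \frac{W_2^2(q,p)}{d}\le C\inf_{\Omega>0}
  \bigg\{\frac1{\Omega^2}+\Big(\frac{s}{\lambda_*(\Omega)}\Big)^{\theta}\bigg\}.
\end{equation}
For the three kernels above and $s\le1/2$, we have
$W_2^2(q,p)/d\le C\Delta_k(s)$, where
\[
  \Delta_k(s)=
  \begin{cases}
    1/\log(1/s) & \text{for the Gaussian kernel},\\[2pt]
    1/\log^2(1/s) & \text{for the inverse multiquadric kernel},\\[2pt]
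    s^{\min\{\theta,\;2/(2\nu-1)\}} & \text{for the Mat\'ern kernel of order }\nu .
  \end{cases}
\]
\end{theorem}
The right side of \eqref{eq:general} tends to zero with $s$ for every admissible
kernel. Appendices~\ref{app:coupling} and~\ref{app:main} give the proof, which
rests on the functional
\[
  \En(q\mid p)=\int_0^{1/(4L)}2t\;
  \E\big|\E[\,B_t/t+b(X)\mid X+B_t\,]\big|^2\,dt .
\]
Here $X\sim q$ and $B$ is an independent Brownian motion. A coupling shows that
$W_2^2$ is at most a multiple of $\En$. Conditioning further on $X_{-j}$ bounds
$\En$ by the sum of its values on the complete conditionals. Those are univariate
quantities, which we compare with \kcc{} by Fourier analysis.

\paragraph{The rates are sharp.}
For $p=N(0,I_d)$, the number $M_m(p)$ does not depend on $d$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $p=N(0,I_d)$, let $k$ be one of the three kernels above, and let $m\ge2$ and
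$M>M_m(p)$. There are $c,s_0>0$, independent of $d$, such that for every $d\ge1$
and $0<s\le s_0$ some smooth positive density $q$ satisfies $M_m(q)\le M$,
$\Sd(q)\le sd$ and
\[
  \frac{W_2^2(q,p)}{d}\ge
  \begin{cases} c\,\Delta_k(s) & \text{if } m>2,\\ c & \text{if } m=2.\end{cases}
\]
\end{theorem}
The constructions are in Appendix~\ref{app:lower}. In particular, the condition
$m>2$ in Theorem~\ref{thm:main} cannot be weakened to $m=2$.

\paragraph{Complete conditionals determine a distribution stably.}
Lemma 2 of \citet{singhal} says that positive densities with equal complete
conditionals are equal. The functional $\En$ gives a quantitative form that
involves no kernel and no higher moment. Under (P), the conditional
$p(\cdot\mid x_{-j})\propto p(\cdot,x_{-j})$ exists for every $x_{-j}$
(Lemma~\ref{lem:growth}).

\begin{theorem}[Approximate tensorization of $W_2^2$]\label{thm:tensor}
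Let $p$ satisfy (P). For every probability measure $q$ with finite second moment,
\[
  W_2^2(q,p)\le 2(16\kappa+7)^2\sum_{j=1}^d
  \E_q\,W_2^2\big(q(\cdot\mid X_{-j}),\,p(\cdot\mid X_{-j})\big).
\]
\end{theorem}
We prove this in Appendix~\ref{app:tensor}. Section~\ref{sec:examples} shows that
the order $\kappa^2$ is optimal.

\section{\kcc{} in practice}

\paragraph{Exact \kcc.}
Suppose that we can sample $q$ and its complete conditionals. Let $h_1,\dots,h_n$
be independent copies of $h=\sum_jk^j_{cc}(X_j,\tilde X_j;X_{-j})$. Then
$T_n=n^{-1}\sum_ih_i$ estimates $\Sd(q)$. The same draws and score evaluations give
an unbiased estimate of $M_m(q)$.

\paragraph{Goodness-of-fit testing.}
The test of \citet{singhal} at nominal level $a\in(0,1)$ compares $T_n$ with
$R_n=n^{-1}\sum_i\xi_ih_i$, where the $\xi_i$ are independent uniform signs. We
consider the version that rejects when $T_n$ exceeds the exact $(1-a)$-quantile of
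$R_n$ given the data. Its power has a lower bound that is uniform in $d$ and $q$.

\begin{corollary}\label{cor:test}
Let $p$ satisfy (P), let $k$ be admissible, and let $\delta>0$ and $M<\infty$.
There are $s_1>0$ and $C$, depending only on $(k,L,\alpha,M,\delta)$, such that the
following holds whenever $M_4(q)\le M$ and $W_2^2(q,p)\ge\delta d$. The bootstrap
test fails to reject with probability at most $C/(an)$. If also $M_4(p)\le M$, then
the test that rejects when $T_n>s_1d/2$ has both error probabilities at most $C/n$.
\end{corollary}
See Appendix~\ref{app:test} for the proof.

\section{Examples}\label{sec:examples}

\paragraph{Strong interactions.}
Let $p$ be Gaussian with precision matrix $I_d+\frac3d\mathbf 1\mathbf 1^{\top}$.
Each coordinate moves the conditional mean of every other coordinate at rate
$3/(d+3)$. The Dobrushin matrix therefore has norm $3(d-1)/(d+3)$, which exceeds
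one for $d\ge4$. Theorems~\ref{thm:main} and~\ref{thm:tensor} apply with $\alpha=1$
and $L=4$.

\paragraph{The condition number.}
Let $p$ be the centered Gaussian on $\R^2$ with precision
$\left(\begin{smallmatrix}1&-c\\-c&1\end{smallmatrix}\right)$, where $0\le c<1$, so
that $\kappa=(1+c)/(1-c)$. Let $q$ be its translate by $(1,1)$. Then
$W_2^2(q,p)=2$, while each conditional is translated by $1-c$. The constant in
Theorem~\ref{thm:tensor} must thus be at least $(1-c)^{-2}=(\kappa+1)^2/4$.

\paragraph{A target with two phases.}
A Lipschitz score alone does not suffice in Theorem~\ref{thm:main}. Let $g$ be
smooth and even, with $g(u)=|u|$ for $|u|\ge1/2$. Write
$\bar x=d^{-1}\sum_jx_j$, and take
\[
 p(x)\propto\exp\big(-|x|^2/2+d\,g(\bar x)\big),\qquad q=N(\mathbf 1,I_d).
\]
The score of $p$ is $(1+\sup|g''|)$-Lipschitz, and $M_m(q)$ is bounded in $d$. The
difference $b_j-\partial_j\log q=g'(\bar x)-1$ is bounded, and it vanishes outside
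the event $\{\bar x<1/2\}$, whose $q$-probability is at most $e^{-d/8}$.
Integrating by parts in \eqref{eq:psi} below gives
$\Sd(q)\le k(0,0)I(q\mid p)\le Cde^{-d/8}$. But $p$ has mean zero, so
$W_2^2(q,p)\ge d$.

\section{Discussion}

For log-Sobolev targets with Lipschitz score, and under a moment bound, \kcc s
separate distributions by a margin that is independent of the dimension. We
determined this margin for the standard kernels.

The results have three limits. They concern translation-invariant kernels, whereas
the qualitative theorem of Singhal et al.\ allows any integrally positive definite
kernel. They concern exact \kcc, so a learned conditional sampler adds an error
that must be bounded separately. Finally, $W_2$ does not control \kcc: if the
conditionals of $q$ are point masses, as for a typical empirical measure with
$d\ge2$, then \eqref{eq:fourier} gives
$\Sd(q)\ge d\int\omega^2\lambda(\omega)\,d\omega$.

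\appendix

\section{Closed Form in the Fourier Domain}\label{app:closed}

Write $\hat f(\omega)=\int f(y)e^{i\omega y}dy$. Let $X\sim q$ with
$\E|b(X)|<\infty$, and define
\begin{equation}\label{eq:psi}
  \Psi_j(\omega)=\E\big[(b_j(X)+i\omega)e^{i\omega X_j}\mid X_{-j}\big].
\end{equation}
We use a regular conditional distribution, so $\Psi_j$ is almost surely continuous.
Differentiating under the integral gives
\[
 k^j_{cc}(u,v;x_{-j})=\int\big(b_j(u,x_{-j})+i\omega\big)\big(b_j(v,x_{-j})-i\omega\big)
 e^{i\omega(u-v)}\lambda(\omega)\,d\omega .
\]
By Fubini's theorem, the inner expectation in \eqref{eq:def} equals
$\int|\Psi_j|^2\lambda$. Hence
\begin{equation}\label{eq:fourier}
  \Sd(q)=\sum_{j=1}^d\E\int|\Psi_j(\omega)|^2\lambda(\omega)\,d\omega .
\end{equation}
For a real Schwartz function $\rho$ on $\R$, define
\[
  H_j^\rho(y)=\E\big[\rho'(y-X_j)-b_j(X)\rho(y-X_j)\mid X_{-j}\big].
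\]
Almost surely this function is bounded and integrable, with Fourier transform
$-\hat\rho\,\Psi_j$. Plancherel's theorem and \eqref{eq:fourier} give
\begin{equation}\label{eq:plancherel}
  \sum_{j=1}^d\E\int H_j^\rho(y)^2\,dy\le
  \Sd(q)\,\sup_\omega\frac{|\hat\rho(\omega)|^2}{\lambda(\omega)} .
\end{equation}

\section{Distinguishing Distributions}\label{app:sep}

We use three standard consequences of a log-Sobolev inequality with constant
$\alpha$. First, $p$ has Gaussian tails \citep{bgl}. Second,
$W_2^2(\mu,p)\le(2/\alpha)\KL(\mu\mid p)$ for all $\mu$ \citep{ov,bobkov}, and so
\begin{equation}\label{eq:wi}
  W_2(\mu,p)\le\alpha^{-1}I(\mu\mid p)^{1/2}.
\end{equation}
Third, $p*N(0,tI_d)$ satisfies a log-Sobolev inequality with constant
$(\alpha^{-1}+t)^{-1}$ \citep{chafai}. In this appendix only, constants may depend
on $p$ and $d$.

\begin{lemma}\label{lem:growth}
Under (P), $|b(x)|\ge\alpha|x|-C$ and $p(x)\le Ce^{-c|x|^2}$ for some $c,C>0$. In
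particular, $\E_q|b|^2<\infty$ implies that $q$ has finite second moment, and every
complete conditional of $p$ exists and has finite second moment.
\end{lemma}
\begin{proof}
Apply \eqref{eq:wi} to $\mu=N(x,I_d)$. Since $W_2$ dominates the distance between
means, $\alpha|x-\E_pX|\le|b(x)|+(L+1)\sqrt d$. Next,
$\log p(x+z)\ge\log p(x)+b(x)\cdot z-L/2$ for $|z|\le1$. By Jensen's inequality,
$p(x)$ is at most $e^{L/2}$ times the average of $p$ over the unit ball around $x$.
The Gaussian tails of $p$ give the second bound.
\end{proof}

\begin{lemma}\label{lem:unique}
If a probability measure $q$ satisfies $\E_q\A^jf=0$ for all $j$ and all
$f\in C_c^\infty(\R^d)$, then $q=p$.
\end{lemma}
\begin{proof}
By mollification the hypothesis extends to $f\in C_c^1$. Take $f=g/p$ with
$g\in C_c^\infty$, so that $\A^jf=(\partial_jg)/p$. Then the measure $q/p$ has zero
distributional gradient, so it is a multiple of Lebesgue measure. The multiple is
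one because $p$ and $q$ both have mass one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
Suppose $\Sd(q)=0$. By \eqref{eq:fourier} and continuity, almost surely
$\Psi_j\equiv0$ for each $j$. Multiply $\Psi_j(\omega_j)$ by
$e^{i\omega_{-j}\cdot X_{-j}}$ and take expectations. This gives
$\E[(b_j(X)+i\omega_j)e^{i\omega\cdot X}]=0$ for all $\omega\in\R^d$. By Fourier
inversion, $\E_q\A^jf=0$ for all $f\in C_c^\infty$, and Lemma~\ref{lem:unique}
applies.

Conversely, suppose $q=p$. For almost every $x_{-j}$, the conditional density $\pi$
of $X_j$ and its derivative are integrable. So
$\Psi_j(\omega)=\int(\pi(u)e^{i\omega u})'\,du=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
Fix a real Schwartz function $\rho$ with $\int\rho=1$ and $\hat\rho$ compactly
supported. For bounded $F:\R^d\to\R$, put
$F^{\rho,j}(x)=\int\rho(y-x_j)F(y,x_{-j})\,dy$. By Fubini's theorem,
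\[
 \E[\A^jF^{\rho,j}(X)\mid X_{-j}]=-\int H_j^\rho(y)F(y,X_{-j})\,dy .
\]
So \eqref{eq:plancherel} gives
\begin{equation}\label{eq:dual}
  |\E_{q_n}\A^jF^{\rho,j}|^2\le C_\rho\,\Sd(q_n)\,\sup_{x_{-j}}\int F(y,x_{-j})^2\,dy .
\end{equation}

We first prove tightness. For $R\ge1$, let $F_j=b_j/(R^2+|b|^2)$. Then
$F_j^2\le(1+|b|^2)^{-1}$, so by Lemma~\ref{lem:growth} the supremum in
\eqref{eq:dual} is bounded uniformly in $R$. Apply the identity
$\big|z/|z|^2-z'/|z'|^2\big|=|z-z'|/(|z||z'|)$ to $z=(b(x),R)$ and $z'=(b(x'),R)$:
\[
  |F_j(x)-F_j(x')|\le\frac{L|x-x'|}{R\sqrt{R^2+|b(x)|^2}} .
\]
It follows that $|b_j|\,|F_j^{\rho,j}-F_j|\le C/R$ and
$|\partial_jF_j^{\rho,j}|\le C/R^2$. Therefore
\[
 \sum_j\A^jF_j^{\rho,j}\ge\frac{|b|^2}{R^2+|b|^2}-\frac CR .
\]
With \eqref{eq:dual}, this gives $q_n(|b|>R)\le C/R+C\,\Sd(q_n)^{1/2}$. The sets
$\{|b|\le R\}$ are compact, so $(q_n)$ is tight.

Let $q$ be a subsequential weak limit, and let $F\in C_c^\infty$. The function
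$F^{\rho,j}$ is Schwartz and $b$ grows at most linearly, so $\A^jF^{\rho,j}$ is
bounded and continuous. By \eqref{eq:dual}, $\E_q\A^jF^{\rho,j}=0$. Replace $\rho$
by $N\rho(N\,\cdot)$ and let $N\to\infty$. Then $F^{\rho,j}\to F$ in the Schwartz
topology, so $\E_q\A^jF=0$. Lemma~\ref{lem:unique} gives $q=p$.
\end{proof}

\section{From Complete Conditionals to a Coupling}\label{app:coupling}

In this appendix $b$ is $L$-Lipschitz and $q$ has finite second moment. The
log-Sobolev inequality is used only in Lemma~\ref{lem:upper}.

Let $X\sim q$, let $B$ be an independent standard Brownian motion, and put
$Y_t=X+B_t$. Write $q_t$ and $p_t$ for the convolutions of $q$ and $p$ with
$N(0,tI_d)$. The $\sigma$-fields $\F_t=\sigma(Y_v:v\ge t)$ decrease in $t$. For
functions of $(X,B_t)$, conditioning on $\F_t$ is the same as conditioning on $Y_t$.
Define
\[
  G_t=\E[-B_t/t-b(X)\mid\F_t],\qquad
  \En_\tau=\int_0^\tau2t\,\E|G_t|^2\,dt,\qquad t_*=\frac1{4L},
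\]
so that $\En(q\mid p)=\En_{t_*}$. These quantities are finite, because
$\norm{G_t}_2\le\sqrt{d/t}+\norm{b(X)}_2$. Differentiating the Gaussian convolution
gives
\begin{equation}\label{eq:tweedie}
  \nabla\log q_t(Y_t)=\E[-B_t/t\mid\F_t]=G_t+\E[b(X)\mid\F_t].
\end{equation}
For $0<v<t$, the Brownian bridge formula gives
\begin{equation}\label{eq:bridge}
 \E[B_v/v\mid X,(B_w)_{w\ge t}]=B_t/t .
\end{equation}
Hence $\E[G_v\mid\F_t]=G_t$. So $\norm{G_t}_2$ is nonincreasing in $t$, and
$\E\langle G_v,G_t\rangle=\E|G_t|^2$. Integrating over $v$ and $t$ yields
\begin{equation}\label{eq:isometry}
  \Big\|\int_0^\tau G_t\,dt\Big\|_2^2=\En_\tau .
\end{equation}

For $0<t<1/L$, let $\Pi_t(dx\mid y)\propto p(x)e^{-|x-y|^2/(2t)}dx$. This is the
conditional law of $X$ given $Y_t=y$ when $q=p$. Its negative log-density has
Hessian between $(t^{-1}-L)I_d$ and $(t^{-1}+L)I_d$ almost everywhere. By the
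Cram\'er--Rao and Brascamp--Lieb inequalities, its covariance $\Sigma_t(y)$ lies
between $(t^{-1}+L)^{-1}I_d$ and $(t^{-1}-L)^{-1}I_d$. Integration by parts and the
formula $\nabla^2\log p_t=t^{-2}\Sigma_t-t^{-1}I_d$ give
\begin{equation}\label{eq:hessian}
  \nabla\log p_t(y)=\int b(x)\,\Pi_t(dx\mid y),\qquad
  -LI_d\preceq\nabla^2\log p_t\preceq\frac{L}{1-Lt}I_d .
\end{equation}
Integration by parts also gives
$(t^{-1}-L)\int|x|^2\,\Pi_t(dx\mid0)\le d+|b(0)|\int|x|\,\Pi_t(dx\mid0)$. Thus for
$\tau<1/L$, the maps $\nabla\log p_t$ with $0<t\le\tau$ are uniformly Lipschitz and
uniformly bounded at the origin.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $0<\tau<1/L$, and let $Y'_\tau$ be a square-integrable function of $Y_\tau$.
There is a random vector $X'$ whose conditional law given $\F_\tau$ is
$\Pi_\tau(\cdot\mid Y'_\tau)$ and which satisfies
\[
  \norm{X-X'}_2\le\frac{\norm{Y_\tau-Y'_\tau}_2+\sqrt{\En_\tau}}{1-L\tau}.
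\]
\end{lemma}
\begin{proof}
Define a process $\bar B$ on $[0,\tau]$ by
\begin{equation}\label{eq:reverse}
  Y_t=Y_\tau+\int_t^\tau\nabla\log q_v(Y_v)\,dv+\bar B_{\tau-t},\qquad0\le t\le\tau .
\end{equation}
The integral converges at zero, because its integrand has $L^2$ norm at most
$\sqrt{d/v}$. By \eqref{eq:tweedie} and \eqref{eq:bridge}, for $0<v<t$,
\[
  \E[Y_v-Y_t\mid\F_t]=(t-v)\nabla\log q_t(Y_t),\qquad
  \E[\nabla\log q_v(Y_v)\mid\F_t]=\nabla\log q_t(Y_t).
\]
So $\bar B_u$ is a continuous martingale for the filtration $(\F_{\tau-u})_u$. Its
quadratic variation is $uI_d$. By L\'evy's theorem it is a Brownian motion for that
filtration.

Let $Y'$ be the unique strong solution of
\begin{equation}\label{eq:reverse2}
  Y'_t=Y'_\tau+\int_t^\tau\nabla\log p_v(Y'_v)\,dv+\bar B_{\tau-t},
\end{equation}
and put $X'=Y'_0$. The drift is uniformly Lipschitz with linear growth, so the
solution exists and $X'$ is square integrable.

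We claim that the conditional law of $X'$ given $\F_t$ is $\Pi_t(\cdot\mid Y'_t)$
for $0<t\le\tau$. By the Markov property it is $K_t(\cdot\mid Y'_t)$, where
$K_t(\cdot\mid y)$ is the law at time $0$ of the diffusion \eqref{eq:reverse2}
started from $y$ at time $t$. Equation \eqref{eq:reverse} in the case $q=p$ shows
that $K_t(\cdot\mid y)=\Pi_t(\cdot\mid y)$ for almost every $y$. Both sides are
weakly continuous in $y$, so they agree everywhere. This proves the claim.

By the claim and \eqref{eq:hessian}, $\nabla\log p_t(Y'_t)=\E[b(X')\mid\F_t]$.
Subtract \eqref{eq:reverse2} from \eqref{eq:reverse} at time $0$, and use
\eqref{eq:tweedie}:
\[
  X-X'=Y_\tau-Y'_\tau+\int_0^\tau G_t\,dt+\int_0^\tau\E[b(X)-b(X')\mid\F_t]\,dt .
\]
The last term has $L^2$ norm at most $L\tau\norm{X-X'}_2$. Take norms, apply
\eqref{eq:isometry}, and rearrange.
\end{proof}

For $0<t\le t_*$, apply the lemma with $\tau=t$ and $Y'_\tau=Y_\tau$. By
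\eqref{eq:tweedie} and \eqref{eq:hessian},
\[
 \nabla\log q_t(Y_t)-\nabla\log p_t(Y_t)-G_t=\E[b(X)-b(X')\mid\F_t].
\]
Since $1-Lt\ge3/4$ and $\En_t\le\En(q\mid p)$, we obtain
\begin{equation}\label{eq:compare}
  \Big|\,I(q_t\mid p_t)^{1/2}-\norm{G_t}_2\Big|\le\frac{4L}{3}\sqrt{\En(q\mid p)},
  \qquad0<t\le t_* .
\end{equation}

\begin{lemma}\label{lem:upper}
Under (P), $W_2(q,p)\le\frac49(16\kappa+7)\sqrt{\En(q\mid p)}$.
\end{lemma}
\begin{proof}
Write $\En=\En(q\mid p)$. Since $\norm{G_t}_2$ is nonincreasing,
$\norm{G_{t_*}}_2\le\sqrt{\En}/t_*=4L\sqrt{\En}$. By \eqref{eq:compare},
$I(q_{t_*}\mid p_{t_*})^{1/2}\le\frac{16}3L\sqrt{\En}$. Inequality \eqref{eq:wi}
for $p_{t_*}$ now gives
\[
  W_2(q_{t_*},p_{t_*})\le\Big(\frac1\alpha+\frac1{4L}\Big)\frac{16L}3\sqrt{\En}
  =\frac{16\kappa+4}3\sqrt{\En}.
\]
The measure $q_{t_*}$ has a density, so by Brenier's theorem there is an optimal
transport map from $q_{t_*}$ to $p_{t_*}$. Let $Y'_{t_*}$ be the image of $Y_{t_*}$
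under this map, and apply Lemma~\ref{lem:coupling} with $\tau=t_*$. Since
$Y'_{t_*}\sim p_{t_*}$, we have $X'\sim p$. Moreover,
$\norm{X-X'}_2\le\frac43\big(\frac{16\kappa+4}3+1\big)\sqrt{\En}$.
\end{proof}

\begin{lemma}[Subadditivity]\label{lem:subadd}
Let $G_t^{(j)}=\E[-B_{t,j}/t-b_j(X)\mid Y_{t,j},X_{-j}]$. Then
\[
  \En(q\mid p)\le\sum_{j=1}^d\int_0^{t_*}2t\,\E\big[(G_t^{(j)})^2\big]\,dt
  =\sum_{j=1}^d\E\,\En\big(q(\cdot\mid X_{-j})\,\big|\,p(\cdot\mid X_{-j})\big),
\]
where the univariate functionals use the same value of $L$.
\end{lemma}
\begin{proof}
The vector $Y_t$ is a function of $(Y_{t,j},X_{-j},B_{t,-j})$, and $B_{t,-j}$ is
independent of $(X,B_{t,j})$. So the $j$th coordinate of $G_t$ equals
$\E[G_t^{(j)}\mid Y_t]$, and Jensen's inequality gives the bound. The equality
holds because $b_j(\cdot,x_{-j})$ is the score of $p(\cdot\mid x_{-j})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Dimension-Free Control}\label{app:main}

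Constants $C$ in this appendix depend only on $(k,L,\alpha,m,M)$. By
Lemma~\ref{lem:growth}, $q$ has finite second moment. Let $J$ be uniform on
$\{1,\dots,d\}$ and independent of $(X,B)$, and let $\mathcal G=\sigma(J,X_{-J})$.
For $0<t\le t_*$, put
\[
  Z=B_{t,J}/\sqrt t,\qquad V=Y_{t,J}-\E[X_J\mid\mathcal G],\qquad
  U_t=\E[-Z-\sqrt t\,b_J(X)\mid\mathcal G,Y_{t,J}].
\]
Then $U_t=\sqrt t\,G_t^{(J)}$. Lemmas~\ref{lem:upper} and~\ref{lem:subadd} give
\begin{equation}\label{eq:reduce}
  \frac{W_2^2(q,p)}d\le C\int_0^{t_*}\E U_t^2\,dt .
\end{equation}
By Jensen's inequality,
$\norm{X_J-\E[X_J\mid\mathcal G]}_m\le\norm{X_J-\tilde X_J}_m$. So the assumption
$M_m(q)\le M$ gives
\begin{equation}\label{eq:moments}
  \norm{U_t}_m+\norm V_m+\norm{b_J(X)}_m\le C .
\end{equation}

\paragraph{Step 1: a local bound.}
We claim that if $t\Omega^2\ge1$, then
\begin{equation}\label{eq:local}
  \E\big[|U_t|\,;\,|V|\le R\big]\le C\sqrt{R\varepsilon}\qquad\text{for all }R\ge1,
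\end{equation}
with
\begin{equation}\label{eq:eps}
  \varepsilon=ts\sup_{|\omega|\le\Omega}\frac{e^{-t\omega^2}}{\lambda(\omega)}
  +e^{-t\Omega^2/8}.
\end{equation}
Let $\gamma_t$ be the $N(0,t)$ density. Given $\mathcal G$, the variable $Y_{t,J}$
has density $y\mapsto\E[\gamma_t(y-X_J)\mid\mathcal G]$. By Bayes' rule, this
density times the value of $U_t$ at $Y_{t,J}=y$ equals $\sqrt t\,H_J^{\gamma_t}(y)$.
So the left side of \eqref{eq:local} is
$\sqrt t\,\E\int_{\mathcal I}|H_J^{\gamma_t}(y)|\,dy$, where $\mathcal I$ is a
$\mathcal G$-measurable interval of length $2R$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and
vanishes outside $[-1,1]$. Write $\gamma_t=\rho+\eta$, where
$\hat\rho(\omega)=\chi(\omega/\Omega)e^{-t\omega^2/2}$. By the Cauchy--Schwarz
inequality and \eqref{eq:plancherel},
\[
  \sqrt t\,\E\int_{\mathcal I}|H_J^\rho|\le
  \Big(2R\,ts\sup_{|\omega|\le\Omega}\frac{e^{-t\omega^2}}{\lambda(\omega)}\Big)^{1/2}.
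\]
For the other part, put $A=\Omega\sqrt t\ge1$. Then
$\eta(y)=t^{-1/2}\eta_0(y/\sqrt t)$, where
$\hat\eta_0(\omega)=(1-\chi(\omega/A))e^{-\omega^2/2}$. The functions $\hat\eta_0$
and $\omega\hat\eta_0$ vanish for $|\omega|<A/2$. They and their first derivatives
are therefore bounded by $Ce^{-A^2/16}(1+\omega^2)e^{-\omega^2/4}$. We apply the
inequality $(\int|f|)^2\le C\int(|\hat f|^2+|(\hat f)'|^2)$ to $\eta_0$ and
$\eta_0'$ and obtain
\[
  \sqrt t\,\E\int|H_J^\eta|\le\int|\eta_0'|+\sqrt t\,\E|b_J(X)|\int|\eta_0|
  \le Ce^{-t\Omega^2/16}.
\]
Adding the two parts proves \eqref{eq:local}.

\paragraph{Step 2: interpolation.}
Whenever \eqref{eq:local} holds for some $\varepsilon>0$, we have
\begin{equation}\label{eq:interp}
  \E|U_t|^\ell\le C\varepsilon^{(m-\ell)/(2m-1)},\qquad1\le\ell\le2 .
\end{equation}
For $\varepsilon>1$ this follows from \eqref{eq:moments}. For $\varepsilon\le1$, let
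$N=\max\{|U_t|,|V|\}$ and $R\ge1$. Then
\[
  \E|U_t|^\ell\le R^{\ell-1}\E\big[|U_t|\,;\,|V|\le R\big]+\E\big[N^\ell\,;\,N>R\big]
  \le CR^{\ell-1/2}\sqrt\varepsilon+CR^{\ell-m}.
\]
The choice $R=\varepsilon^{-1/(2m-1)}$ gives \eqref{eq:interp}.

\paragraph{Step 3: general kernels.}
In \eqref{eq:reduce}, use \eqref{eq:moments} for $t<\Omega^{-2}$. For larger $t$,
use \eqref{eq:interp} with $\ell=2$ and $\varepsilon$ from \eqref{eq:eps}. This
gives
\[
  \frac{W_2^2(q,p)}d\le\frac C{\Omega^2}
  +C\int_0^{t_*}\bigg[\Big(\frac{t_*s}{\lambda_*(\Omega)}\Big)^\theta
  +e^{-\theta t\Omega^2/8}\bigg]dt,
\]
which proves \eqref{eq:general}. For the \textsc{rbf} kernel, take
$\Omega^2=\sigma^{-2}\log(1/s)$. For the \textsc{imq} kernel, take
$\Omega=(4\sigma)^{-1}\log(1/s)$. In both cases $s/\lambda_*(\Omega)\le C\sqrt s$,
and the stated rates follow.

\paragraph{Step 4: Mat\'ern kernels.}
Put $r=\nu-1/2$ and $t_0=s^{1/r}\le1$. For $t\le t_*$ we have
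$\sup_\omega e^{-t\omega^2}/\lambda(\omega)\le Ct^{-r-1}$. Letting
$\Omega\to\infty$ in Step 1 shows that \eqref{eq:local} holds with
$\varepsilon=(t_0/t)^r$. Since $U_t$ is a conditional expectation, H\"older's
inequality and \eqref{eq:interp} give
\begin{align*}
  \E U_t^2&=\E\big[U_t\,(-Z-\sqrt t\,b_J(X))\big]\\
  &\le\norm{U_t}_{2m/(2m-1)}\norm Z_{2m}+\sqrt t\,\norm{U_t}_{m/(m-1)}\norm{b_J(X)}_m\\
  &\le C(t_0/t)^{r\theta'}+C\sqrt t\,(t_0/t)^{r\theta},
\end{align*}
where $\theta'=(m-3/2)/(2m-1)>\theta$.

Let $\zeta=\min\{1,r\theta\}$. The range $t\le t_0$ contributes at most
$Ct_0\le Ct_0^\zeta$ to \eqref{eq:reduce}. On $t_0<t\le t_*$, the second term is at
most $Ct_0^\zeta t^{1/2-\zeta}$, which integrates to at most $Ct_0^\zeta$. If
$\zeta<1$, the first term is at most $C(t_0/t)^\zeta$, which also integrates to at
most $Ct_0^\zeta$. If $\zeta=1$, then $r\theta'>1$, and the first term integrates to
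at most $Ct_0$. Hence
\[
 W_2^2(q,p)/d\le Ct_0^\zeta=Cs^{\min\{\theta,\,2/(2\nu-1)\}} .
\]
This completes the proof. \qed

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $q=\mu^{\otimes d}$, the quantities $M_m(q)$, $\Sd(q)/d$ and $W_2^2(q,p)/d$ all
equal their values at $d=1$. So let $d=1$ and $p=\gamma_1$. For the densities $\mu$
below, integration by parts in \eqref{eq:psi} shows that $-\Psi_1$ is the Fourier
transform of $\mu'(u)+u\mu(u)$.

\emph{Oscillations.} For $N\ge1$, let $\mu(u)=\gamma_1(u)(1+\frac12\sin Nu)$. By the
Riemann--Lebesgue lemma, $M_m(\mu)\to M_m(p)$ as $N\to\infty$. The function
$N^{-1}\sin Nu$ is $1$-Lipschitz, so
\[
  W_2(\mu,p)\ge\frac{1-e^{-2N^2}}{4N}\ge\frac1{5N}.
\]
We have $\mu'+u\mu=\frac N2\gamma_1\cos Nu$, and hence
$|\Psi_1(\omega)|=\frac N4\big(e^{-(\omega-N)^2/2}+e^{-(\omega+N)^2/2}\big)$. Split
the integral \eqref{eq:fourier} at $|\omega|=N/2$. Since $\lambda$ is integrable and
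decreases in $|\omega|$,
\[
  \Sd(\mu)\le CN^2\big(e^{-N^2/4}+\lambda(N/2)\big).
\]
Take $N$ to be a large constant times $\sqrt{\log(1/s)}$, $\log(1/s)$ or
$s^{-1/(2\nu-1)}$ for the \textsc{rbf}, \textsc{imq} or Mat\'ern kernel
respectively. Then $\Sd(\mu)\le s$ and $M_m(\mu)\le M$ for small $s$. This gives the
lower bounds $c/\log(1/s)$, $c/\log^2(1/s)$ and $cs^{2/(2\nu-1)}$.

\emph{Tails.} Fix $\delta\in(0,1)$ with $(1+2\delta)M_m(p)\le M$. For $R\ge1$, let
$\epsilon=\delta R^{-m}$ and $\mu=(1-\epsilon)\gamma_1+\epsilon\gamma_{R^2}$. Then
$M_m(\mu)\le(1+2\epsilon R^m)M_m(p)\le M$. The function $f(u)=(|u|-R)_+$ is
$1$-Lipschitz, so
\[
  W_2(\mu,p)\ge\norm f_{L^2(\mu)}-\norm f_{L^2(p)}\ge c\sqrt\epsilon\,R-Ce^{-R^2/4}.
\]
Thus $W_2^2(\mu,p)\ge cR^{2-m}$ for large $R$. We have
$\mu'+u\mu=\epsilon(1-R^{-2})u\gamma_{R^2}$, and hence
\[
  |\Psi_1(\omega)|\le\epsilon R^2|\omega|e^{-R^2\omega^2/2}\le\epsilon R .
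\]
For the Mat\'ern kernel $\lambda$ is bounded, so
$\Sd(\mu)\le C\epsilon^2R\le CR^{1-2m}$. Taking $R$ to be a large constant times
$s^{-1/(2m-1)}$ gives the lower bound $cs^\theta$. The better of the two
constructions gives $c\Delta_k(s)$.

If $m=2$, then for any admissible kernel $\Sd(\mu)\le k(0,0)\epsilon^2R^2\to0$ as
$R\to\infty$, while $W_2^2(\mu,p)\ge c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ksd}]
Let $q$ be the empirical measure of $n=\lceil e^{d/2}\rceil$ independent draws from
$p$. Then $\E\iint k_0\,dq\,dq=\E_pk_0(X,X)/n\le e^{-d/4}$. For $d\ge2$, the
conditionals of $q$ are almost surely point masses, so $\E M_m(q)\le M_m(p)$. By
Markov's inequality, some realization satisfies the first two bounds.

For $Z\sim p$ and any $x\in\R^d$,
\[
 \mathbb P(|Z-x|^2\le d/8)\le e^{d/2}\,\E e^{-4|Z-x|^2}\le e^{d/2}3^{-d}.
\]
A union bound over the atoms of $q$ gives
$W_2^2(q,p)\ge\frac d8\big(1-2(e/3)^d\big)$, which exceeds $d/9$ for large $d$.
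\end{proof}

\section{Proof of Theorem~\ref{thm:tensor}: Approximate Tensorization}\label{app:tensor}

It remains to prove a converse of Lemma~\ref{lem:upper} in one dimension.

\begin{lemma}\label{lem:oned}
Let $d=1$, let $p$ have an $L$-Lipschitz score, and let $p$ and $q$ have finite
second moments. Then $\En(q\mid p)\le\frac{81}8W_2^2(q,p)$.
\end{lemma}
\begin{proof}
Write $\En=\En(q\mid p)$. The measure $2t\,dt$ on $(0,t_*)$ has mass $(4L)^{-2}$. So
\eqref{eq:compare} and Minkowski's inequality give
\[
  \sqrt{\En}\le\Big(\int_0^{t_*}2t\,I(q_t\mid p_t)\,dt\Big)^{1/2}+\frac13\sqrt{\En}.
\]
We use the relative de Bruijn identity \citep{verdu}: for laws on $\R$ with finite
second moments and $v>0$,
$\KL(q_v\mid p_v)=\frac12\int_v^\infty I(q_t\mid p_t)\,dt$. Since $\En$ is finite,
\begin{equation}\label{eq:entropy}
  \En\le\frac94\cdot2\int_0^{t_*}\!\!\int_v^{t_*}I(q_t\mid p_t)\,dt\,dv
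  \le9\int_0^{t_*}\KL(q_v\mid p_v)\,dv .
\end{equation}

For $0<t\le t_*$, let $Q$ and $P$ be the quantile functions of $q_t$ and $p_t$. Put
$\phi=q_t\circ Q$ and $\psi=p_t\circ P$. These functions are smooth in $(t,u)$ for
$u\in(0,1)$, and primes on them denote derivatives in $u$. Implicit differentiation
and the heat equation give
\[
  Q'=1/\phi,\qquad\phi'=(\log q_t)'\circ Q,\qquad\partial_tQ=-\phi'/2 .
\]
By \eqref{eq:tweedie}, $\int_0^1(\phi')^2\le1/t$. The same statements hold for $P$
and $\psi$.

Since $\phi$ and $\psi$ tend to zero as $u\to0$, both are at most $\sqrt{u/t}$.
Since $Q$ and $P$ are monotone and square integrable,
$\sqrt u\,(|Q(u)|+|P(u)|)\to0$. The endpoint $u=1$ is treated in the same way. So
there are no boundary terms in the integrations by parts
\begin{equation}\label{eq:parts}
  \int_0^1(Q-P)\phi'=\int_0^1\Big(\frac\phi\psi-1\Big),\qquad
  -\int_0^1(Q-P)\psi'=\int_0^1\Big(\frac\psi\phi-1\Big).
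\end{equation}
The integrals on the right exist because their integrands are bounded below.

Let $w(t)=W_2^2(q_t,p_t)=\int_0^1(Q-P)^2$. Adding common noise to an optimal
coupling shows that $w(t)\le W_2^2(q,p)$. By Fubini's theorem, $w$ is locally
absolutely continuous on $(0,t_*]$, and
$-\dot w(t)=\int_0^1(Q-P)(\phi'-\psi')$ for almost every $t$. By
\eqref{eq:hessian},
\[
  -\log p_t(Q)\le-\log\psi-\psi'\,(Q-P)+\frac L2(Q-P)^2 .
\]
Insert this into $\KL(q_t\mid p_t)=\int_0^1(\log\phi-\log p_t(Q))$. Then use
$\log(\phi/\psi)\le\phi/\psi-1$ and \eqref{eq:parts} to obtain
\begin{equation}\label{eq:evi}
  \KL(q_t\mid p_t)\le-\dot w(t)+\frac L2w(t)\qquad\text{for almost every }t .
\end{equation}
Integrating over $(v,t_*)$ and letting $v\to0$ gives
\[
 \int_0^{t_*}\KL(q_t\mid p_t)\,dt\le\Big(1+\frac{Lt_*}2\Big)W_2^2(q,p)=\frac98W_2^2(q,p).
\]
Together with \eqref{eq:entropy}, this proves the lemma.
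\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Each conditional of $p$ has an $L$-Lipschitz score and, by Lemma~\ref{lem:growth},
a finite second moment. Almost every conditional of $q$ has a finite second moment.
Apply Lemmas~\ref{lem:upper}, \ref{lem:subadd} and~\ref{lem:oned} in turn. The
resulting constant is
$\frac{16}{81}(16\kappa+7)^2\cdot\frac{81}8=2(16\kappa+7)^2$.
\end{proof}

\section{Goodness-of-Fit Testing}\label{app:test}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Take $m=4$, and choose $s_1>0$ so that the right side of \eqref{eq:general} at
$s=s_1$ is less than $\delta$. Then $\Sd(q)>s_1d$. The kernel $k$ and its
derivatives up to order two are bounded, so
\[
  |k^j_{cc}(X_j,\tilde X_j;X_{-j})|\le C\big(1+|b_j(X)|\big)\big(1+|b_j(\tilde X_j,X_{-j})|\big).
\]
Both arguments of $b_j$ have law $q$. Hence
$\norm h_2\le C\sum_j(1+\norm{b_j(X)}_4)^2\le Cd$. Since $\E h=\Sd(q)$, Chebyshev's
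inequality gives $\mathbb P(T_n\le s_1d/2)\le C/n$.

Given the data, $R_n$ has mean zero and variance $n^{-2}\sum_ih_i^2$. Its
$(1-a)$-quantile is therefore at most $(\sum_ih_i^2/(an^2))^{1/2}$. By Markov's
inequality, this bound exceeds $s_1d/2$ with probability at most $C/(an)$. A union
bound proves the first claim.

Under the null, $\E h=\Sd(p)=0$ by Theorem~\ref{thm:sep}. If $M_4(p)\le M$, the same
variance bound gives $\mathbb P(T_n>s_1d/2)\le C/n$. This proves the second claim.
\end{proof}

\end{document}
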